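# Average-case near optimality of the Fisher kernel in arbitrary Gaussian latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher kernel replaces a generative model by the gradient of its log-likelihood. We bound what this costs in classification when the examples are arbitrary, possibly random, functions of a Gaussian latent vector. The generative model explains a fraction $t$ of the latent variance. Each of $m$ classes shifts the latent mean by an independent Gaussian vector that accounts for at most a fraction $h$ of the variance in any direction. We prove that a logistic model in the Fisher scores, linear when the shifts have a common covariance, is within $O(h\log(m/h))$ of the true class posterior in squared Hellinger distance, on average over the random parameters and over $t$. The constant depends neither on the model nor on its dimension. For two classes the rate is optimal up to the logarithm. At a fixed $t$ away from the endpoints the bound gains a factor $\sqrt d$ in latent dimension $d$, and every linear classifier on the scores can fail once $h\sqrt d$ is large. Finally, when $h^2$ times the expected trace of the Fisher information is small, the class sums of the scores give nearly the optimal learning curve, on average over $t$ and the sample size.

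## 1 Introduction

Jaakkola and Haussler [11] proposed representing an example by its Fisher score under a generative model, and classifying the scores with a kernel method. They showed that if the model contains the label as a latent variable, the result is asymptotically no worse than the model's own classifier. This leaves open how far the result is from the *best* classifier. It also does not cover their experiments, where the models used for the kernel contained no label. The question matters because the likelihood of a latent variable model is highly nonlinear, and its gradient at one point might discard most of what distinguishes the classes.

Later analyses restrict the model or rely on a Taylor expansion. Tsuda et al. [18] give conditions under which the true posterior is realizable from the Fisher scores, and derive asymptotic learning curves. The TOP kernel [19] expands the posterior log-odds of a labeled model. Local asymptotic normality [12] makes the score sufficient for nearby alternatives in regular models, an idea also used for data compression [1]. Its versions for many parameters [16, 17] need control of the remainder, with errors that grow with the dimension. Closest to us in generality are the pinning and localization inequalities of [14, 6, 5, 2]. They bound posterior covariances in arbitrary models, on average over the strength of some side information. The bound that they give on the Taylor remainder still grows with the dimension, and so does the remainder itself.

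Here we show that the class posterior can be approximated even though the log-likelihood cannot. Suppose that the classes differ by small random Gaussian shifts of a Gaussian latent vector. Then a classifier on the Fisher scores is nearly Bayes optimal on average, uniformly over all dimensions and all ways of producing an example from the latent vector. The average includes the fraction of latent variance that the generative model explains, and we show that this part of the average cannot be removed. To our knowledge, no earlier guarantee for the Fisher kernel compares it with the Bayes classifier uniformly over models in this way.

## 2 Latent variable models

A *decoder* is any Markov kernel that produces an example $X$ from a vector $Z\in\mathbb R^d$. It may be deterministic or discontinuous, and $X$ may take values in any measurable space.

Let $\nu$ be the law of $X$ when $Z\sim N(0,I)$, and let $\mu_x$ be the corresponding conditional law of $Z$ given $X=x$. If instead $Z\sim N(a,C)$ with $0\prec C\prec I$, then $X$ has the density

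$$p(x|a,C)=\int\frac{\varphi_{a,C}(z)}{\varphi_{0,I}(z)}\,\mu_x(dz) \tag{1}$$

relative to $\nu$, where $\varphi_{a,C}$ is the Gaussian density. The integrand and its derivatives in $(a,C)$ are bounded in $z$, locally uniformly in $(a,C)$. Hence $p$ is positive and smooth in its parameters for every decoder. It inherits from $\varphi$ the heat equation and the identity

$$E\,p(x|a+\xi,C-\Sigma)=p(x|a,C),\qquad \xi\sim N(0,\Sigma),\quad 0\preceq\Sigma\prec C. \tag{2}$$

The Fisher score is

$$U_x=\nabla_a\log p(x|a,C)=C^{-1}\big(E_{a,C}[Z|X=x]-a\big). \tag{3}$$

The Fisher kernel is $U_x^TJ^{-1}U_{x'}$, where $J=E\,U_XU_X^T$ is the information matrix. Replacing $J^{-1}$ by another positive definite matrix does not change the available linear classifiers, so we state our results in terms of $U_x$.

### 2.1 Examples

Neural generators with Gaussian input have this form. So do profile hidden Markov models with fixed transition probabilities. Give each match state a block of $Z$ with one coordinate per letter, and let the state emit the letter with the largest coordinate. The decoder samples the insertions and deletions and returns the unaligned sequence. When $C$ is a multiple of $I$, varying $a$ varies the match emission probabilities. By the chain rule, (3) is a linear function of the usual score for those probabilities.

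More generally, $Z$ can be the parameter vector of any model, provided that it is drawn afresh for each example. Models with such per-example parameters are used for Fisher vectors in [4].

## 3 The classification problem

Fix a decoder and $m\ge2$ classes with probabilities $w_k>0$. Fix also $0<h\le1/2$ and matrices $0\preceq\Sigma_k\preceq hI$. For $0<t<1-h$, the problem at *level* $t$ is defined as follows. We first draw independent parameters

$$\theta\sim N(0,tI),\qquad \xi_k\sim N(0,\Sigma_k),\quad k=1,\dots,m.$$

Each example is then generated by drawing a label $S$ from $w$, drawing

$$Z\sim N\big(\theta+\xi_S,\ (1-t)I-\Sigma_S\big), \tag{4}$$

and decoding $Z$. In the language of protein sequences, $\theta$ describes a superfamily and $\xi_k$ the drift of one family within it. The total latent covariance is $I$ at every level.

The generative model is $p(x|\theta,(1-t)I)$, and from now on $U=U_X$ is its score. By (2), this model is the average of any class over its random shift. It contains no label and no information about the $\xi_k$. The level $t$ measures how much of the latent variance it explains.

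The likelihood ratio of class $k$ to the generative model, and its approximation from the score, are

$$\Lambda^k=\frac{p(X|\theta+\xi_k,(1-t)I-\Sigma_k)}{p(X|\theta,(1-t)I)},\qquad
\tilde\Lambda^k=\exp\Big(\xi_k^TU-\tfrac12U^T\Sigma_kU\Big). \tag{5}$$

They give the true posterior $\eta$ and the *Fisher posterior* $\tilde\eta$:

$$\eta_k=\frac{w_k\Lambda^k}{\sum_jw_j\Lambda^j},\qquad
\tilde\eta_k=\frac{w_k\tilde\Lambda^k}{\sum_jw_j\tilde\Lambda^j}. \tag{6}$$

If all the $\Sigma_k$ equal $\Sigma$, the quadratic term cancels and $\tilde\eta$ is a linear logistic model in $U$. The functions $x\mapsto\xi_k^TU_x$ are then independent Gaussian processes, given $\theta$, with covariance

$$K(x,x')=U_x^T\,\Sigma\,U_{x'}. \tag{7}$$

Unequal $\Sigma_k$ call for the quadratic Fisher kernel of [11]. If $\Sigma_k=hI$, each $\tilde\Lambda^k$ is a Gaussian radial basis function of $U$. Deciding between unions of classes then leads to a classifier of the kind used in [10].

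We measure the accuracy of the approximation by

$$R(t)=E\sum_k\big(\sqrt{\eta_k}-\sqrt{\tilde\eta_k}\big)^2,$$

where the expectation is over the parameters and the example. Let $e(t)$ be the expected Bayes error, and $\tilde e(t)$ the expected error of the rule $\arg\max_k\tilde\eta_k$. By the Cauchy–Schwarz inequality,

$$0\le\tilde e(t)-e(t)\le E\|\eta-\tilde\eta\|_1\le2\sqrt{R(t)}. \tag{8}$$

## 4 Bayes classifiers from Fisher scores

The approximation in (5) resembles the differential extension of [11], but our classes are not differentially close. A shift can have squared length of order $hd$, and $d$ is unrestricted. Already for $X=Z$ and $\Sigma_k=hI$, the mean of $\log(\Lambda^k/\tilde\Lambda^k)$ in class $k$ is at least $h^2d/4$.

The key idea is that the approximation is needed only while the class is in doubt. Raising the level amounts to revealing more of the latent vector. This removes uncertainty about class membership at a rate proportional to the squared difference between the score of the class and the score of the generative model. There is only a bounded amount of uncertainty to remove. At most levels, therefore, the two scores differ by a bounded amount on ambiguous examples, however many coordinates they have. This controls the approximation as the shift is built up gradually, until the likelihood ratio becomes large. A separate argument shows that the linear statistic is unlikely to reverse its decision afterwards.

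We can now state the main result. Throughout, $c$ denotes an absolute constant whose value may change.

**Theorem 1** *For every dimension $d$, every decoder, and every choice of $m,w_k,h,\Sigma_k$ as in Section 3, the Fisher posterior has the following properties:*

*a) on average over the level,*

$$\int_0^{1-h}R(t)\,dt\le c\,h\log\frac mh\,; \tag{9}$$

*b) at every level $0<t<1-h$,*

$$R(t)\le\frac{c\,h\sqrt d}{t(1-t-h)}\,\log\frac mh\,. \tag{10}$$

The proof is in Appendix A. The bound (9) tends to zero with $h$ even for $m=e^{o(1/h)}$ classes. Since it concerns the whole posterior, it applies to any bounded loss and any grouping of the classes. We record its consequences for the error rate.

**Corollary 2** *In the same setting, put $\beta=\sqrt{h\log(m/h)}$.*

*a) We have $\int_0^{1-h}(\tilde e-e)\,dt\le c\beta$. The levels at which $\tilde e(t)-e(t)>\epsilon$ have measure at most $c\beta^2/\epsilon^2$.*

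*b) Suppose that the scores are computed at level $t$ from $\theta$, while the data come from level $t+\Delta$ with parameter $\theta+\zeta$, for an independent error $\zeta\sim N(0,\Delta I)$. The expected excess error of $\arg\max_k\tilde\eta_k$ over the Bayes rule that knows $\zeta$, integrated over $0<t<1-h-\Delta$, is at most $c\beta+\Delta$.*

*c) For two equally likely classes with a common $\Sigma$, the diagonal of the kernel (7) approximately determines the Bayes error. With $\Phi$ the normal distribution function,*

$$\int_0^{1-h}\Big|\,e(t)-E\,\Phi\big(-\sqrt{K(X,X)/2}\big)\Big|\,dt\le c\beta .$$

*d) For a common $\Sigma$, let $\mathcal E(\theta,\xi)$ be the excess error of the best linear classifier on the scores, with intercepts, for the given parameters. Then $E\,\mathcal E\le\tilde e(t)-e(t)$. Given $\theta$, the probability that $\mathcal E$ exceeds its conditional mean by $\epsilon$ is at most $\exp\{-\epsilon^2(1-t-h)/(2h)\}$.*

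Part b) asks only that the generative model be accurate per coordinate. Its total squared error $\Delta d$ may be arbitrarily large. Part c) expresses the difficulty of a typical task through a quantity that needs no labels. Part d) says that exceptionally bad tasks are exponentially rare.

## 5 The exceptional levels

Consider a decoder that hides a motif in a long background. It returns a list of $\lceil2^{d/2}\rceil$ vectors, with $Z$ at a uniformly random position and independent $N(0,I)$ vectors elsewhere. As in Shannon's random coding argument, the motif can be located above level $1/2$ and not below it. Just below this level the class models can find the motif, while the generative model cannot.

**Theorem 3** *For every $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. Let $h\le1/4$ and $h\sqrt d\ge c_\epsilon$. Take the decoder above, with two equally likely classes and $\Sigma_1=\Sigma_2=hI$. At every level $t\in[\frac12-\frac{3h}4,\frac12-\frac h4]$:*

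*a) the expected Bayes error is at most $\epsilon$;*

*b) every classifier $\operatorname{sign}(u^TU_X+b)$ has expected error at least $\frac12-\epsilon$, even if $u$ and $b$ depend on $\theta,\xi_1,\xi_2$.*

The proof is in Appendix B. With $\epsilon=0.1$, (8) gives $\int R\,dt\ge h/100$. For two classes, (9) is therefore optimal up to the logarithm, and so is the dependence on $h$ of the measure in Corollary 2a. Together with (10), the theorem also shows that a guarantee at each individual level away from the endpoints holds up to $h\approx d^{-1/2}$ and no further, again up to a logarithm.

## 6 Learning from labeled examples

The weights $\xi_k$ in (5) must be learned. For two classes with a common $\Sigma$, empirical risk minimization over half-spaces in the scores adds $O(\sqrt{d/n})$ to the expected error, with $n$ labeled examples. A stronger comparison is with the best learner at the same sample size. This is the Bayesian learner that knows everything in Section 3 except the $\xi_k$, and uses the exact likelihood.

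Define the *Fisher learner* as the Bayesian learner with the same priors and the class densities

$$p(x|\theta,(1-t)I)\,\frac{\exp\big(\xi_k^TU_x-\frac12U_x^T\Sigma_kU_x\big)}{\kappa_k(\xi_k)}, \tag{11}$$

where $\kappa_k$ normalizes. Suppose that class $k$ has $n_k$ examples whose scores sum to $T_k$. The posterior for $\xi_k$ is then proportional to $e^{\xi^TT_k}\kappa_k(\xi)^{-n_k}$ times the Gaussian prior. It is log-concave for every decoder, and it depends on the training set only through $(n_k,T_k)$.

Write $\bar J(t)=E|U|^2=E\operatorname{tr}J$ at level $t$. By (3), $\bar J(t)\le d/(1-t)$.

**Theorem 4** *In the setting of Section 3, let $\rho_j(t)$ be the expected excess log loss of the Fisher learner over the optimal learner, in predicting the label of a new example from $j$ labeled ones. For $0<T<1-h$,*

$$\int_0^T\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}\rho_j(t)\,dt\le\frac{h^2}4\,\bar J(T+h).$$

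The proof is in Appendix C. Unlike (9), this bound depends on the model, through $\bar J$. For $\Sigma=hI$ we have $E\,K(X,X)=h\bar J$, and the bound is $O(h)$ when this measure of class separation is of order one.

## 7 Discussion

For small random class differences in a Gaussian latent vector, one gradient of a label-free model carries nearly all that is needed for classification, at most levels. The dimension, the curvature of the likelihood and the identifiability of the model play no part in this statement. The relevant kernel is (7), whose matrix describes how classes tend to differ.

The result relies on the classes being random and on the latent noise being drawn for each example. It says nothing about a worst-case labeling. For the integrated excess error, as opposed to $R$, our upper and lower bounds are of orders $\sqrt{h\log(1/h)}$ and $h$ for two classes, and we do not know the exact rate. We also do not know whether Theorem 4 has a version without $\bar J$.

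## A Proof of the main theorem

We first compare the score of one class with that of the generative model. We then compare the two likelihood ratios in (5), and finally combine the classes.

### A.1 Stability of the score on ambiguous examples

Fix $0\preceq\Sigma\preceq hI$ and $L\ge e^2$. At level $t$, draw $\theta\sim N(0,tI)$ and $\xi\sim N(0,\Sigma)$, and draw $X$ from the class with shift $\xi$. Let $\Lambda$ be its likelihood ratio as in (5), and put

$$U'=\nabla_\theta\log p(X|\theta+\xi,(1-t)I-\Sigma),\qquad
\gamma_\Sigma(t)=\frac12E\,\frac{|U'-U|^2}{1+\Lambda/L}.$$

**Lemma 5** *We have*

$$\int_0^{1-h}\gamma_\Sigma(t)\,dt\le1+\log(1+L),\qquad
\gamma_\Sigma(t)\le\frac{c\sqrt d\,\log L}{t(1-t-h)}.$$

The derivative calculation below is a de Bruijn identity for a divergence (compare [9]). Integrating it over the level is the device of [14, 6]. We apply it to the entropy of a single binary variable, which is why the dimension does not appear in the first bound.

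*Proof.* Take a reference measure under which $X\sim\nu$, $\xi\sim N(0,\Sigma)$ and a standard Brownian motion $\theta_t$ are independent. For $0<t<1-h$ put

$$a_t=p(X|\theta_t+\xi,(1-t)I-\Sigma),\qquad b_t=L\,p(X|\theta_t,(1-t)I).$$

Their means are $1$ and $L$. By Itô's formula and the heat equation, $da_t=a_tU'^Td\theta_t$ and $db_t=b_tU^Td\theta_t$. The function

$$\Psi(a,b)=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)=\min_{g>0}\Big\{a\log\Big(1+\frac1g\Big)+b\log(1+g)\Big\} \tag{12}$$

is nonnegative and concave, and the minimum is attained at $g=a/b$. Its second derivatives are

$$\Psi_{aa}=-\frac b{a(a+b)},\qquad\Psi_{ab}=\frac1{a+b},\qquad\Psi_{bb}=-\frac a{b(a+b)}.$$

Hence $\Psi(a_t,b_t)$ has drift

$$-\frac12\frac{a_tb_t}{a_t+b_t}|U'-U|^2=-\frac{a_t}2\,\frac{|U'-U|^2}{1+\Lambda/L}. \tag{13}$$

Weighting by $a_t$ gives $(\theta_t,\xi,X)$ the law in the definition of $\gamma_\Sigma$, so (13) has mean $-\gamma_\Sigma(t)$. Subtracting the integrated drift from $\Psi(a_t,b_t)$ leaves a nonnegative local martingale, and hence a supermartingale. With $G(t)=E\Psi(a_t,b_t)$ we obtain

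$$\int_s^t\gamma_\Sigma\le G(s)-G(t),\qquad0<s<t<1-h. \tag{14}$$

By Jensen's inequality, $0\le G\le\Psi(1,L)\le1+\log(1+L)$. This proves the first bound.

For the second, fix $t$. Let $P_s$ and $Q_s$ be the laws of $(V,\xi,X)$, where $V=\theta_s/s$, under the weights $a_s$ and $b_s/L$ respectively. Regard the ratio $\Lambda$ at level $t$ as a fixed function of $(V,\xi,X)$, and put

$$f_1=\log(1+L/\Lambda),\qquad f_2=L\log(1+\Lambda/L),\qquad F(s)=E_{P_s}f_1+E_{Q_s}f_2 .$$

By (12), $G(s)\le F(s)$, with equality at $s=t$.

Since $E_{P_t}\Lambda^{-1}=1$, we have $P_t(\Lambda\le e^{-y})\le e^{-y}$. Hence $\|f_1\|_2\le\log(1+L)+\sqrt2$ under $P_t$. Also $f_2\le\Lambda$ and $f_2^2\le L\Lambda$, so $\|f_2\|_1\le1$ and $\|f_2\|_2\le\sqrt L$ under $Q_t$. With $q=\log L\ge 2$, interpolation gives $\|f_2\|_{q/(q-1)}\le L^{1/q}=e$.

Now adjoin the latent vector $Z$. Under $P_s$ the law of $(Z,\xi,X)$ does not depend on $s$, and conditionally on these variables

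$$V\sim N\big((I-\Sigma)^{-1}(Z-\xi),\ s^{-1}I-(I-\Sigma)^{-1}\big).$$

The same holds under $Q_s$, with conditional law $N(Z,(s^{-1}-1)I)$. In both cases only the conditional covariance varies with $s$. The density of the law at $s$ relative to that at $t$ is therefore differentiable in $L^2$ at $s=t$. Its derivative is

$$\omega=\tfrac12\sum_{i=1}^d\alpha_i(g_i^2-1),$$

where the $g_i$ are independent standard normals and the $\alpha_i$ are the logarithmic derivatives of the eigenvalues of that covariance. These satisfy $|\alpha_i|\le\alpha:=1/(t(1-t-h))$. Thus $\|\omega\|_2\le\alpha\sqrt d$, and Gaussian hypercontractivity gives $\|\omega\|_q\le q\alpha\sqrt d$. By Hölder's inequality,

$$|F'(t)|\le|E_{P_t}f_1\omega|+|E_{Q_t}f_2\omega|\le c\,\alpha\sqrt d\,\log L .$$

The process (13) is continuous in $t$, so $\gamma_\Sigma$ is lower semicontinuous by Fatou's lemma. By (14),

$$\gamma_\Sigma(t)\le\liminf_{s\uparrow t}\frac1{t-s}\int_s^t\gamma_\Sigma\le\lim_{s\uparrow t}\frac{F(s)-F(t)}{t-s}\le|F'(t)|.\qquad\square$$

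### A.2 Linearization until the class is recognized

Fix $t$ and $\Sigma$, let $M\ge16$, and put $L=4M^9$. Under a measure $Q$, draw $\theta\sim N(0,tI)$, draw $X$ from the generative model, and let $B_r$, $0\le r\le1$, be an independent standard Brownian motion. The filtration contains $(\theta,X)$ at time zero. Put $\xi_r=\Sigma^{1/2}B_r$, $Y_r=U^T\xi_r$ and $v^2=U^T\Sigma U$, and define

$$\Lambda_r=\frac{p(X|\theta+\xi_r,(1-t)I-r\Sigma)}{p(X|\theta,(1-t)I)},\qquad\tilde\Lambda_r=\exp\big(Y_r-rv^2/2\big).$$

Let $U_r$ be the score of the numerator of $\Lambda_r$. Both processes are positive continuous martingales starting at one, the first by (2). Let $P$ and $\tilde P$ have densities $\Lambda_1$ and $\tilde\Lambda_1$ relative to $Q$. Under $P$, the triple $(\theta,\xi_r,X)$ has the law of Section A.1, with $r\Sigma$ in place of $\Sigma$.

Given $(\theta,X)$, the path under $P$ is Föllmer's process [8, 13]. As in [7], we stop it when the density becomes large. Define

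$$\tau=\min\big(1,\ \inf\{r:\Lambda_r=L\}\big),\qquad A=\{\Lambda_\tau=L\},\qquad\delta=2h\int_0^1\gamma_{r\Sigma}(t)\,dr .$$

Lemma 5 shows that $\delta$ is finite.

**Lemma 6** *The following bounds hold:*

*a) $E_Q\big(\sqrt{\Lambda_\tau}-\sqrt{\tilde\Lambda_\tau}\big)^2\le\delta$;*

*b) $Q(A)\le1/L$;*

*c) $P\big(A\cap\{\min(\Lambda_1,\tilde\Lambda_1)<M\}\big)\le6\delta+4M^{-1/2}$.*

*Proof.* We have $d\Lambda_r=\Lambda_rU_r^T\Sigma^{1/2}dB_r$. By Girsanov's theorem, $dB'_r=dB_r-\Sigma^{1/2}U_r\,dr$ defines a Brownian motion under $P$, and

$$\log\frac{\Lambda_\tau}{\tilde\Lambda_\tau}=\int_0^\tau(U_r-U)^T\Sigma^{1/2}dB'_r+\frac12\int_0^\tau|\Sigma^{1/2}(U_r-U)|^2dr . \tag{15}$$

For $r\le\tau$ we have $1\le2/(1+\Lambda_r/L)$. The last term of (15) thus has $P$-mean at most $\delta$, and the stochastic integral has mean zero. So the KL divergence of $P$ from $\tilde P$, on the events observed by time $\tau$, is at most $\delta$. The squared Hellinger distance is at most the KL divergence, which proves a). Part b) follows from $E_Q\Lambda_\tau=1$.

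For c), first note that

$$P(A\cap\{\Lambda_1<M\})\le M\,Q(A)\le M/L.$$

To treat $\tilde\Lambda_1$, put $u=\log M$ and consider three events.

The first is $E_1=A\cap\{\tilde\Lambda_\tau<L/4\}$. On this event $\Lambda_\tau\le4\big(\sqrt{\Lambda_\tau}-\sqrt{\tilde\Lambda_\tau}\big)^2$, so $P(E_1)\le4\delta$.

The second is

$$E_2=\big\{Y_\tau-\tfrac12\tau v^2\ge9u,\quad Y_\tau-\tfrac34\tau v^2<u\big\}.$$

Under $\tilde P$, given $(\theta,X)$, the process $W_r=Y_r-rv^2$ is a centered Brownian motion with variance $v^2$ per unit time. Half of the first inequality in $E_2$ minus three halves of the second gives $-W_\tau-\tau v^2/8>3u$. The mean one martingale $\exp(-W_r/4-rv^2/32)$ then exceeds $M^{3/4}$ at time $\tau$, so $\tilde P(E_2)\le M^{-3/4}$. From a) and the inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ we get

$$P(E_2)\le2M^{-3/4}+2\delta.$$

The third is

$$E_3=\big\{\max_{r\le1}\big(Y_r-\tfrac34rv^2\big)\ge u,\quad\tilde\Lambda_1<M\big\},$$

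which requires $v>0$. Condition on $(\theta,X,\xi_1)$. The density $\Lambda_1$ is a function of these variables, so $P$ and $Q$ have the same conditional law. Under it, $Y_r-\frac34rv^2$ is a Brownian bridge with variance parameter $v^2$, from $0$ to $y=Y_1-\frac34v^2$. If $\tilde\Lambda_1<M$, then $u-y>v^2/4$. The bridge then reaches $u$ with probability

$$\exp\{-2u(u-y)/v^2\}\le e^{-u/2}.$$

Hence $P(E_3)\le M^{-1/2}$.

On $A\setminus E_1$ the first inequality in $E_2$ holds, since $L/4=e^{9u}$. Outside $E_2$ we then have $Y_\tau-\frac34\tau v^2\ge u$. Therefore $A\cap\{\tilde\Lambda_1<M\}\subseteq E_1\cup E_2\cup E_3$. Adding the four bounds proves c). $\square$

### A.3 From likelihood ratios to posteriors

We now prove Theorem 1. Under $Q$, take one pair $(\theta,X)$ and $m$ independent Brownian motions. Apply Section A.2 to each class, obtaining $\tau_k$, $A_k$ and $\delta_k$. The terminal ratios are $\Lambda^k$ and $\tilde\Lambda^k$. Write $\bar\delta=\sum_kw_k\delta_k$.

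The classification problem is obtained by drawing $S$ from $w$ and weighting $Q$ by $\Lambda^S$. This weighting does not change the law of $(\theta,X)$. The paths of the classes $j\ne S$ remain Brownian motions, independent of $(\theta,X)$ and of the path of class $S$.

Let $H^2=\sum_k(\sqrt{\eta_k}-\sqrt{\tilde\eta_k})^2$, so that $H^2\le2$. We bound its expectation in three cases.

*No $A_k$ occurs.* Then every $\tau_k$ equals one. Let $x$ and $y$ be the vectors with entries $\sqrt{w_k\Lambda^k}$ and $\sqrt{w_k\tilde\Lambda^k}$. After summing over $S$, the density relative to $Q$ is $|x|^2$. Moreover,

$$H=\Big|\frac x{|x|}-\frac y{|y|}\Big|\le\frac{2|x-y|}{|x|}.$$

By Lemma 6a, this case contributes at most $4\bar\delta$.

*Some $A_j$ with $j\ne S$ occurs.* By Lemma 6b, this contributes at most $2m/L$.

*The event $A_S$ occurs.* By Lemma 6c, the part where $\min(\Lambda^S,\tilde\Lambda^S)<M$ contributes at most $12\bar\delta+8M^{-1/2}$. On the remaining part,

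$$H^2\le\|\eta-\tilde\eta\|_1\le2(1-\eta_S)+2(1-\tilde\eta_S)\le\frac2{w_SM}\sum_{j\ne S}w_j\big(\Lambda^j+\tilde\Lambda^j\big).$$

Given $S$, each ratio in the sum has mean one. The right side thus has expectation at most $4m/M$.

Choose $M=(m/h)^2$. Altogether,

$$R(t)\le16\bar\delta+8M^{-1/2}+\frac{4m}M+\frac{2m}L\le16\bar\delta+6h .$$

Since $\log L\le19\log(m/h)$, Lemma 5 gives

$$\int_0^{1-h}\delta_k\,dt\le c\,h\log\frac mh,\qquad\delta_k\le\frac{c\,h\sqrt d}{t(1-t-h)}\log\frac mh. \tag{16}$$

Both parts of Theorem 1 follow. $\square$

### A.4 Proof of Corollary 2

Part a) follows from (8) and (9) by the Cauchy–Schwarz and Markov inequalities.

For b), the classifier does not depend on $\zeta$, and averaging over $\zeta$ returns the problem at level $t$. Its expected error is therefore $\tilde e(t)$, while the Bayes error is $e(t+\Delta)$. Now use a) and

$$\int_0^{1-h-\Delta}\big(e(t)-e(t+\Delta)\big)dt\le\int_0^\Delta e(t)\,dt\le\Delta.$$

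For c), we have $e(t)=\frac12E_Q\min(\Lambda^1,\Lambda^2)$. Given $(\theta,X)$, the mean of $\frac12\min(\tilde\Lambda^1,\tilde\Lambda^2)$ is the Bayes error between $N((v,0),I)$ and $N((0,v),I)$. This equals $\Phi(-v/\sqrt2)$, with $v^2=K(X,X)$. Outside $A_1\cup A_2$ the two expectations differ by at most $2\sqrt{\bar\delta}$, by Lemma 6a and the Cauchy–Schwarz inequality. On $A_1\cup A_2$ each is at most $1/L$: on $A_1$, bound the minimum by the ratio of class 2, which has conditional mean one, and argue symmetrically on $A_2$. Integrating and using (16) proves c).

For d), the first claim holds because $\arg\max_k\tilde\eta_k$ is a linear classifier. Put $\sigma^2=1-t-h$. By Pinsker's inequality applied to (4), replacing $\xi=(\xi_1,\dots,\xi_m)$ by $\xi'$ changes the law of $(S,X)$ by at most $|\xi-\xi'|/(2\sigma)$ in total variation. The score map does not depend on $\xi$. Thus $\mathcal E$, a difference of two infima of error probabilities, is $1/\sigma$-Lipschitz in $\xi$. The covariance of $\xi$ is at most $hI$, so the Gaussian concentration inequality gives the claim. $\square$

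## B Proof of Theorem 3

Here $o(1)$ denotes a quantity that tends to zero as $h\sqrt d\to\infty$, uniformly in everything else. Let $n=\lceil2^{d/2}\rceil$, and put

$$D(s)=-\frac d2\log(1-s),\qquad\Gamma=\frac{hd}8 .$$

Then $n=\lceil e^{D(1/2)}\rceil$ and $\Gamma/\sqrt d\to\infty$. Since $D'\ge d/2$, the levels in the theorem satisfy

$$D(t)+\Gamma\le D(1/2)\le D(t+h)-\Gamma .$$

Let $g=\varphi_{\theta,(1-t)I}/\varphi_{0,I}$. The generative model has density $\frac1n\sum_ig(z_i)$ at the list $(z_1,\dots,z_n)$. For $\theta\sim N(0,tI)$ and $Z\sim N(\theta,(1-t)I)$,

$$\log g(Z)=D(t)+\frac{|Z|^2}2-\frac{|Z-\theta|^2}{2(1-t)} .$$

Both $|Z|^2$ and $|Z-\theta|^2/(1-t)$ are $\chi^2_d$ variables. So $\log g(Z)$ has mean $D(t)$ and variance at most $2d$, and

$$\Pr\big(|\log g(Z)-D(t)|>\Gamma/8\big)=o(1). \tag{17}$$

After averaging over the shifts, this applies to the motif of either class.

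### B.1 The Bayes error

Let $g_1=\varphi_{\theta+\xi_1,(1-t-h)I}/\varphi_{0,I}$. Decide for class 1 if some entry of the list has $g_1(z_i)\ge e^{D(t+h)-\Gamma/2}$. In class 1 the motif passes this test with probability $1-o(1)$, by (17) at level $t+h$.

A background entry has $Eg_1=1$. By Markov's inequality and a union bound, some background entry passes with probability at most $2e^{-\Gamma/2}$. The motif of class 2 is independent of $\xi_1$, so $E[g_1(Z)|\theta,Z]=g(Z)$. By (17) and Markov's inequality, it passes with probability at most $o(1)+e^{-\Gamma}$. This proves a).

### B.2 Linear classifiers

Write $D=D(t)$. The sign of $u^TU_X+b$ is the sign of $\sum_i\psi(z_i)$, where

$$\psi=g\ell,\qquad\ell(z)=\frac{u^T(z-\theta)}{1-t}+b .$$

The case $\ell=0$ gives a constant rule, with error $1/2$. Otherwise normalize so that $E\ell^2=1$ under $N(\theta,(1-t)I)$. Then $|\ell(z)|\le1+|z-\theta|/\sqrt{1-t}$. By (17), with probability $1-o(1)$ the motif satisfies

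$$|\psi(Z)|\le b_*:=(1+2\sqrt d)\,e^{D+\Gamma/8}$$

for all normalized $(u,b)$ at once. We show that the background sum is usually larger than $b_*$ in absolute value.

Call $\theta$ good if the event in (17) has conditional probability at most $1/16$. By Markov's inequality, $\theta$ is good with probability $1-o(1)$. Fix a good $\theta$ and any normalized $(u,b)$.

Under $N(\theta,(1-t)I)$ the variable $\ell$ is Gaussian, so $E\ell^4\le3$. The Paley–Zygmund inequality gives $|\ell|\ge1/2$ with probability at least $3/16$. Hence the set

$$\{z:\ |\ell(z)|\ge1/2,\ |\log g(z)-D|\le\Gamma/8\}$$

has probability at least $1/8$ under this law, and at least $\pi:=e^{-D-\Gamma/8}/8$ under $N(0,I)$. On this set $|\psi|\ge2\lambda$, where $\lambda=e^{D-\Gamma/8}/4$.

Under $N(0,I)$ we also have $E|\psi|\le1$. For large $d$ we have $\lambda\ge2$, so $|\psi|\le\lambda$ with probability at least $1/2$. An interval of length $\lambda/2$ misses one of these two ranges of values. It therefore contains a background value of $\psi$ with probability at most $1-\pi$.

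We use the Kolmogorov–Rogozin inequality [15] in the following form. Suppose that each of $N$ independent variables lies in any interval of length $l_0$ with probability at most $1-\pi$. Then their sum lies in any interval of length $l\ge l_0$ with probability at most $c\,l/(l_0\sqrt{N\pi})$.

Since $n-1\ge e^{D+\Gamma}/2$, the background sum lies in $[-b_*,b_*]$ with probability at most

$$c\sqrt d\,e^{\Gamma/4}e^{-7\Gamma/16}=c\sqrt d\,e^{-3\Gamma/16}=o(1).$$

With probability $1-o(1)$, the classifier thus returns the sign of the background sum. That sign is independent of the label, which proves b). $\square$

## C Proof of Theorem 4

We use the notation of Section A.2 for one class, without stopping. Differentiating (2) in $a$ gives $U=E_P[U_r|\theta,X]$. Hence

$$E_P|U_r-U|^2=E_P|U_r|^2-\bar J(t).$$

Adding a further shift with covariance $r(hI-\Sigma)$ leads to the generative model at level $t+rh$. The same identity and Jensen's inequality give $E_P|U_r|^2\le\bar J(t+rh)$, and also show that $\bar J$ is nondecreasing. By (15) with $1$ in place of $\tau$,

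$$E_P\log\frac{\Lambda_1}{\tilde\Lambda_1}\le\delta_*(t):=\frac h2\int_0^1\big(\bar J(t+rh)-\bar J(t)\big)\,dr .$$

Integration over the level telescopes, as in the covariance bound of [6, 5]:

$$\int_0^T\delta_*(t)\,dt\le\frac h2\int_0^1rh\,\bar J(T+h)\,dr=\frac{h^2}4\bar J(T+h). \tag{18}$$

The expected KL divergence of the true law of class $k$ from (11) equals $E_P\log(\Lambda_1/\tilde\Lambda_1)+E\log\kappa_k(\xi_k)$. Since $E\kappa_k(\xi_k)=E_Q\tilde\Lambda_1=1$, the second term is at most zero. The expected divergence is therefore at most $\delta_*(t)$.

The rest is the standard chain rule argument for Bayesian prediction [3]. Consider the joint law of the parameters and $n$ labeled examples, first under the true class densities and then under (11). The divergence between these laws is at most $n\delta_*(t)$. Integrating out the $\xi_k$ cannot increase it. Expand the resulting divergence in the order $\theta,X_1,S_1,\dots,X_n,S_n$. All terms are nonnegative, and the term for $S_{j+1}$ is $\rho_j(t)$. Thus

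$$\sum_{j=0}^{n-1}\rho_j(t)\le n\,\delta_*(t)$$

for every $n$, and (18) completes the proof. $\square$
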